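\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Opt}{Opt}

\title{Two Limits for Time Slot Pricing:\\ Convexity of the Cost and Square-Root Discretization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company prices $n$ capacitated time slots to maximize its revenue. Each user minimizes the price plus a cost $d$ of deviating from their preferred time. Bilenne and Meunier solve this problem in time $O(n^3|P|^3)$ when the price set $P$ is finite, $d$ is strictly convex, and the population is non-atomic. They ask what happens without the last two assumptions, when users can be indifferent between slots.

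We show that convexity is the boundary of tractability when the company breaks ties. For every convex $d$ and every population, the problem can be solved in time $O(n^3|P|^3\log(n|P|))$. For every non-convex $d$ that is continuous, unimodal, and has the same range on both sides of zero, it is weakly NP-hard with three fixed, possibly negative, prices. The convex case is also polynomial under adversarial tie-breaking.

For real prices, a strongly convex $d$, and a bounded density, we improve their $O(\delta^{1/8})$ bound on the revenue lost on a price grid of step $\delta$ to $O(\delta^{1/2})$. An example shows that the exponent and the leading constant are optimal among bounds independent of the capacities.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The operator of a charging station can use prices to move customers away from crowded time slots. Bilenne and Meunier~\cite{BM} model this situation and prove two theorems. With finitely many prices, optimal prices can be computed in polynomial time. With real prices, a fine grid loses little revenue. This paper examines how far these theorems can be pushed.

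The first theorem needs a strictly convex cost and a non-atomic population, so that almost every user has a single best slot. This excludes penalties proportional to earliness and lateness, tolerance windows, and crowds who all want the same hour. The conclusion of~\cite{BM} leaves these cases open. The theorem also excludes users to whom a second hour of delay matters less than the first.

There is reason to expect ties to be hard. A group of indifferent users can be spread over many slots, and the volume left over depends on a subset sum of capacities. We show that, for a convex cost, only polynomially many of these sums matter. We also show that a single violation of convexity, however small, is enough to encode \textsc{Subset Sum}.

\subsection{Problem Formulation}

Slot $j\in[n]$ has a time $t_j$ and a capacity $\nu_j\ge0$, with $t_1<\dots<t_n$. Preferred times are distributed according to a finite Borel measure $\mu$ on $\R$, possibly with atoms, of total mass $m>0$. The cost $d\colon\R\to\R$ is continuous. The company selects a \emph{profile} $p\in P^n$, where $P\subseteq\R$. As in~\cite{BM}, let
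\[
I_j(p)=\bigl\{s\in\R\colon d(s-t_j)+p_j\le\min\bigl(0,\,d(s-t_k)+p_k\bigr)\ \ \forall k\in[n]\bigr\}.
\]
The users in $\bigcup_j I_j(p)$ are served and the others leave.

A \emph{response} to $p$ splits the restriction of $\mu$ to $\bigcup_jI_j(p)$ into measures $\mu_1,\dots,\mu_n$, with $\mu_j$ concentrated on $I_j(p)$. The \emph{load} of slot $j$ is $\mu_j(\R)$ and the \emph{revenue} is $\sum_jp_j\mu_j(\R)$. The response is \emph{feasible} if no load exceeds its capacity. There are two versions of the problem.
\begin{itemize}
\item In the \emph{optimistic} problem, the company selects a profile and a feasible response of maximum revenue.
\item In the \emph{pessimistic} problem, it selects a profile all of whose responses are feasible, and maximizes the smallest of their revenues.
\end{itemize}
If $d$ is strictly convex and $\mu$ is non-atomic, the response is unique and both versions are the problem of~\cite{BM}. We then write $\Opt(P)$ for its value.

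We call $d$ \emph{unimodal} if it is nonincreasing on $\R_-$ and nondecreasing on $\R_+$, and \emph{balanced} if $d(\R_-)=d(\R_+)$. A unimodal cost is balanced whenever it is even or tends to $+\infty$ in both directions.

\subsection{Contributions}

For convex $d$ we use the computational model of~\cite{BM}, extended to ties. Arithmetic takes constant time, and so does evaluating $\mu$ on an interval. So does finding the interval on which $s\mapsto d(s)$ or $s\mapsto d(s)-d(s-t)$ is at most, or less than, a given number. Solving a problem includes detecting infeasibility.

\begin{theorem}\label{thm:convex}
Let $d$ be convex, $P$ finite, and $\mu$ arbitrary. The optimistic problem can be solved in time $O(n^3|P|^3\log(n|P|))$, and the pessimistic problem in time $O(n^5|P|^4)$.
\end{theorem}

The matching lower bound holds for each cost separately.

\begin{theorem}\label{thm:hard}
Fix a unimodal, balanced, non-convex $d$. There is a set $P$ of three rational prices for which the optimistic problem is NP-hard. The slot times and the atoms forming $\mu$ are initial segments of periodic sequences that depend only on $d$, so the input consists only of rational masses and capacities.
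\end{theorem}

\begin{corollary}\label{cor}
Assume $\mathrm P\ne\mathrm{NP}$. Fix a unimodal, balanced, piecewise linear $d$ with finitely many rational pieces. Consider rational instances where $P$ is finite and $\mu$ is a finite sum of atoms and uniform measures on intervals. The optimistic problem is solvable in polynomial time if and only if $d$ is convex.
\end{corollary}

The proof of Theorem~\ref{thm:hard} uses ties. Many costs are hard without them. Recall that $d$ is \emph{strongly concave} on an interval if $d(s)+\kappa s^2/2$ is concave there for some $\kappa>0$. Every non-convex $C^2$ function has such an interval, and so does $|s|^a$ for $0<a<1$.

\begin{theorem}\label{thm:noties}
Fix a unimodal, locally H\"older continuous $d$ that is strongly concave on some interval of positive length. Assume that $d$ can be evaluated at rational points to any number of digits in polynomial time. Then both problems are NP-hard, with the finite set $P$ part of the input. This holds even if $\mu$ has a piecewise constant density and every user has a unique best slot under every profile with a feasible response.
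\end{theorem}

Both reductions start from \textsc{Subset Sum}, so they prove weak NP-hardness. Their prices may be negative, which the model of~\cite{BM} permits. In both, every user is served under every profile. Subtracting a large constant from $d$ and adding it to the prices therefore gives equivalent instances with positive prices.

Our last result concerns $P=\R$. For strongly convex $d$, and a density supported on an interval and bounded above and away from zero, Theorem~1.2 of~\cite{BM} gives $\Opt(\R)-\Opt(\delta\Z)=O(\delta^{1/8})$. The constant in its proof is independent of the capacities and exponential in $n$. We find the best exponent for a bound of this kind.

\begin{theorem}\label{thm:grid}
Let $d$ be strongly convex with parameter $M$ and minimal at $0$, with $p^{\max}=-d(0)>0$. Let $\mu$ have a density at most $\bar\mu$. Set $L=2\max_i[M(t_{i+1}-t_i)]^{-1}$, or $L=0$ if $n=1$. For all capacities and all $\delta>0$,
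\begin{equation}\label{eq:grid}
\Opt(\R)-\Opt(\delta\Z)\le n\,p^{\max}\bar\mu\,\bigl(2\sqrt{2\delta/M}+L\delta\bigr).
\end{equation}
Conversely, fix any $M,p^{\max},\bar\mu>0$ and any slot times. There are a quadratic $d$ and a uniform $\mu$ with these parameters, a sequence $\delta\to0$, and capacities depending on $\delta$, for which the ratio of the two sides of~\eqref{eq:grid} tends to $1$.
\end{theorem}

\subsection{Literature Review}

The closest work is~\cite{BM}. We take from it the representation of a profile as a path through slot--price pairs, the device of giving unused slots the highest price, and two perturbation estimates. Its algorithm does not have to decide where the users of one slot end and those of the next begin, because the prices determine this. With ties, that decision is the main difficulty.

The optimistic problem is a form of unit-demand envy-free pricing, which is APX-hard in general~\cite{G+}. Structured cases include metric substitutability~\cite{CGV} and Monge valuations~\cite{Gun}. For valuations that decay linearly from a common preferred point, van Lent, Golak, and Grigoriev~\cite{LGG} give an approximation scheme without capacities and a pseudo-polynomial algorithm with capacities.

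Capacitated location on a line is also treated by dynamic programming~\cite{MKT}. With Monge costs, capacitated location has a pseudo-polynomial algorithm and an approximation scheme~\cite{PW}, and the closely related lot-sizing problem with unequal capacities is NP-hard~\cite{FLR}. From Florian and Klein's work on lot-sizing~\cite{FK} we borrow the idea of cutting a solution into blocks with at most one partly used capacity each. Pricing has a further feature, which makes unequal capacities tractable: a slot that only ties with its neighbors can be opened at no cost. This lets us reconstruct a block from its ends and one threshold price.

The rounding procedure behind Theorem~\ref{thm:grid} is the ascending-price process of Kelso and Crawford~\cite{KC}. Its counterpart in semi-discrete optimal transport is the Oliker--Prussner method; see~\cite{MT}. We run it with the loads of a given solution as targets, in place of the capacities.

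\section{Preliminary Results}\label{sec:prelim}

In this section and the next, $d$ is convex and $P$ is finite. To be able to split atoms, we identify a user with a \emph{rank} $u\in(0,m)$. The preferred time of this user is $s(u)=\inf\{s\colon\mu((-\infty,s])\ge u\}$. The map $s(\cdot)$ is nondecreasing and sends the Lebesgue measure to $\mu$.

An \emph{offer} is a pair $a=(j_a,q_a)\in[n]\times P$. Its capacity is $\nu_a=\nu_{j_a}$ and its cost for user $u$ is $c_a(u)=d(s(u)-t_{j_a})+q_a$. A profile consists of one offer per slot. An offer with price $\max P$ is a \emph{default} offer.

Write $a\prec b$ if $j_a<j_b$. In that case $c_a-c_b$ is nondecreasing, by convexity of $d$. Hence there are $\alpha_{ab}\le\beta_{ab}$ in $[0,m]$ such that
\[
c_a<c_b\text{ on }(0,\alpha_{ab}),\qquad c_a=c_b\text{ on }(\alpha_{ab},\beta_{ab}),\qquad c_a>c_b\text{ on }(\beta_{ab},m).
\]
We say that $a$ and $b$ are \emph{tied at} $z$ if $\alpha_{ab}<z<\beta_{ab}$, that is, if $c_a=c_b$ near $z$. Sublevel sets of $d$ are intervals, so there are $l_a\le r_a$ in $[0,m]$ with $c_a\le0$ on $(l_a,r_a)$ and $c_a>0$ outside $[l_a,r_a]$. Let $G_a(z)$ be the length of $(0,z)\cap(l_a,r_a)$. Each of these numbers can be computed in constant time.

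The points $\alpha_{ab},\beta_{ab},l_a,r_a$ divide $(0,m)$ into finitely many open intervals, called \emph{classes}. We disregard the users at the dividing points. The users of a class agree on every comparison between two offers, or between an offer and leaving. As far as loads are concerned, a response is thus a distribution of each served class among its cheapest slots.

The following lemma is the version with ties of~\cite[Lemma~2.1]{BM}.

\begin{lemma}[Crossing]\label{lem:cross}
Let $a\prec b$ be offers of a profile and let $u\le u'$. If $b$ is cheapest for $u$ and $a$ is cheapest for $u'$, then both offers are cheapest for both users.
\end{lemma}

\begin{proof}
We have $0\le(c_a-c_b)(u)\le(c_a-c_b)(u')\le0$.
\end{proof}

Add two dummy offers $\bot$ and $\top$ of infinite cost, in slots $0$ and $n+1$. Set $\alpha_{\bot a}=\beta_{\bot a}=0$ and $\alpha_{a\top}=\beta_{a\top}=m$, and let $l=r=0$ for both dummies. The pair $(\bot,\top)$ is never used. Consider offers and \emph{cuts}
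\begin{equation}\label{eq:sched}
\bot=a_0\prec a_1\prec\dots\prec a_k\prec a_{k+1}=\top,\qquad 0=z_0\le z_1\le\dots\le z_k=m.
\end{equation}
They define a profile, in which the unlisted slots get their default offers. We call~\eqref{eq:sched} a \emph{schedule} if, for each $i\in[k]$, the offer $a_i$ is cheapest in this profile for all users of its \emph{cell} $(z_{i-1},z_i)$. A schedule defines a response in which $a_i$ has load $G_{a_i}(z_i)-G_{a_i}(z_{i-1})$. It is \emph{proper} if no cell is empty. Deleting the offers with empty cells makes a schedule proper and changes no load.

\begin{lemma}\label{lem:monotone}
Every response to a profile $p$ has the same loads as some schedule with profile $p$.
\end{lemma}

\begin{proof}
Number the classes from left to right, and let $y_{ij}$ be the volume of the served class $i$ sent to slot $j$. Among the responses with the given loads, take one maximizing $\sum ij\,y_{ij}$. Suppose $y_{ik}>0$ and $y_{i'j}>0$ with $i<i'$ and $j<k$. Lemma~\ref{lem:cross} allows us to swap a small volume, which increases the sum. So this does not occur. Sorting each class by slot then gives a nondecreasing assignment $\sigma$ of the served users to cheapest slots.

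Let $f(u)$ be the first cheapest slot of $u$. It is nondecreasing by Lemma~\ref{lem:cross}. For any user $u$, let $\hat\sigma(u)$ be the maximum of $f(u)$ and the values $\sigma(u')$ for served $u'\le u$. The map $\hat\sigma$ is nondecreasing and extends $\sigma$. By Lemma~\ref{lem:cross} again, $\hat\sigma(u)$ is cheapest for $u$. Its $n$ level sets are the required cells.
\end{proof}

For $a\prec b$, define the closed, possibly empty, interval
\[
W_{ab}=\bigl\{z\in[\alpha_{ab},\beta_{ab}]\colon \alpha_{eb}\le z\le\beta_{ae}\text{ for every default offer $e$ with }a\prec e\prec b\bigr\}.
\]
A \emph{junction} is a triple $(a,z,b)$ with $z\in W_{ab}$.

\begin{lemma}\label{lem:local}
If $(a_i,z_i,a_{i+1})$ is a junction for $0\le i\le k$, then~\eqref{eq:sched} is a schedule. Conversely, in a proper schedule all these triples are junctions.
\end{lemma}

\begin{proof}
Let $u$ lie in the cell of $a_i$. For $h\ge i$ we have $u<z_h$. Hence $c_{a_h}(u)\le c_e(u)$ when $e$ is $a_{h+1}$ or a default offer between $a_h$ and $a_{h+1}$. Chaining these inequalities shows that no later offer is cheaper than $a_i$. Earlier offers are treated symmetrically.

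Conversely, in a proper schedule the users just below $z_i$ show that $z_i\le\beta_{a_ie}$ for each offer $e\succ a_i$ of the profile. Those just above $z_i$ show that $\alpha_{ea_{i+1}}\le z_i$ for each offer $e\prec a_{i+1}$ of the profile. The inequalities involving dummies hold by convention.
\end{proof}

\section{Algorithm when $d$ Is Convex}

We first describe the optimistic algorithm, relying on one lemma. We then prove that lemma and treat the pessimistic problem.

\subsection{Description of the Algorithm and Proof of Theorem~\ref{thm:convex}, Optimistic Case}

There can be infinitely many junctions, and we need to select a few. A junction $(a,z,b)$ is \emph{pinned} if $z$ is an endpoint of $W_{ab}$ or belongs to $\{l_a,r_a,l_b,r_b\}$. Otherwise it is \emph{free}. There are $O(n^2|P|^2)$ pinned junctions, and they include all junctions with a dummy offer.

Given a pinned junction $(a,z,b)$ with $b\ne\top$ and a threshold $\lambda\in P$, the \emph{forward scan} starts in the state $(e,y)=(b,\ \max(z,l_b)+\nu_b)$. It visits the slots $j_b+1,\dots,n$ in order. If the visited slot has an offer $f$ tied with $e$ at $y$, it does the following.
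\begin{enumerate}
\item It records $(e,y,f)$, provided this triple is a junction.
\item If $q_f\ge\lambda$ and $\nu_f>0$, it replaces the state by $(f,\ y+\nu_f)$.
\end{enumerate}
The \emph{backward scan}, defined for $a\ne\bot$, is the mirror image. It starts in $(a,\ \min(z,r_a)-\nu_a)$, visits $j_a-1,\dots,1$, records triples $(f,y,e)$, and moves to $(f,\ y-\nu_f)$ under the same conditions.

A \emph{candidate} is a junction that is pinned or is recorded by some scan.

\begin{lemma}\label{lem:main}
If the optimistic problem is feasible, it has an optimal solution given by a proper schedule all of whose junctions are candidates.
\end{lemma}

Form an acyclic digraph on the candidates. It has an arc from $(a,z,b)$ to $(b,z',b')$ when
\begin{equation}\label{eq:arc}
z\le z'\quad\text{and}\quad G_b(z')-G_b(z)\le\nu_b ,
\end{equation}
and this arc has reward $q_b(G_b(z')-G_b(z))$. By Lemma~\ref{lem:local}, a path from a vertex $(\bot,0,\cdot)$ to a vertex $(\cdot,m,\top)$ is a feasible schedule whose revenue is the reward of the path. By Lemma~\ref{lem:main}, a longest such path is optimal, and the problem is infeasible if there is none.

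It remains to bound the running time. The intervals $W_{ab}$ are computed in time $O(n^3|P|^2)$. The offers of one slot are tied with a given $e$ on disjoint intervals, ordered by price. So the offer $f$ in a scan is unique and can be found by binary search. There are $O(n^2|P|^3)$ scans and each visits at most $n$ slots, which gives $O(n^3|P|^3)$ candidates.

We find the longest path without listing the arcs. Process the offers $b$ by increasing slot. Sort the candidates $(a,z,b)$ by $z$. For each, store in a range-maximum tree the best reward of a path reaching it, minus $q_bG_b(z)$. Since $G_b$ is nondecreasing, the predecessors of $(b,z',b')$ allowed by~\eqref{eq:arc} form a contiguous range. Each candidate therefore takes logarithmic time, and the total is $O(n^3|P|^3\log(n|P|))$. \qed

\subsection{Proof of Lemma~\ref{lem:main}}

Among the feasible schedules of maximum revenue, take one minimizing
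\[
\Phi=\sum_{i=1}^k j_{a_i}(z_i-z_{i-1}).
\]
Such a schedule exists and can be taken proper. Indeed, deleting empty cells preserves the revenue and $\Phi$. By Lemma~\ref{lem:local} we may thus optimize, for each of the finitely many sequences of offers, over the compact set of feasible ordered cuts with $z_i\in W_{a_ia_{i+1}}$. The schedule is an optimal solution by Lemma~\ref{lem:monotone}.

\medskip\noindent\emph{Step 1: the users near a free junction are served.}
Let $(a_i,z_i,a_{i+1})$ be free. Then $a_i$ and $a_{i+1}$ are tied at $z_i$, so both are cheapest on a small neighborhood $U_i$ of $z_i$. As $z_i\notin\{l_{a_i},r_{a_i}\}$, we may assume that all users of $U_i$ are served or that none is. In the second case, increasing $z_i$ slightly preserves the loads and decreases $\Phi$. Hence all are served.

\medskip\noindent\emph{Step 2: a threshold decides which slots are used.}
Suppose the junctions at $z_g$ and $z_h$ are pinned, with $h\ge g+2$, and those in between are free. Every free junction lies in such a block. Call $a_{g+1},\dots,a_h$ the \emph{members} of the block. By Step~1, every member has a positive load.

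For $g<i<h$, a \emph{bystander} at $z_i$ is an offer $f$ with $a_i\prec f\prec a_{i+1}$ that is tied at $z_i$ with $a_i$, or equivalently with $a_{i+1}$. Each slot has at most one bystander. Insert all bystanders into the schedule, with empty cells. We have $c_{a_i}\le c_f$ up to $z_i$ and $c_{a_{i+1}}\le c_f$ from $z_i$ on. So no user's minimum cost changes, and we still have a schedule with the same loads. After shrinking $U_i$, every bystander at $z_i$ is cheapest throughout $U_i$.

Let $e$ be a member, and let $e'\neq e$ be a member or bystander whose load is below its capacity. Move all cuts between $e$ and $e'$ in the enlarged schedule by a small $\eps>0$ in the direction of $e$. The cell of $e$ shrinks, the cell of $e'$ grows, and the cells in between are translated. A user who changes cell lies in some $U_i$ and is assigned to $a_i$, to $a_{i+1}$, or to a bystander at $z_i$. This user is served, and the new offer is a cheapest one. We thus get a feasible schedule in which $e$ has lost load $\eps$, $e'$ has gained $\eps$, and the other loads are unchanged. The revenue changes by $\eps(q_{e'}-q_e)$ and $\Phi$ changes by $\eps(j_{e'}-j_e)$.

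Say that $e'$ \emph{outranks} $e$ if $q_{e'}>q_e$, or if $q_{e'}=q_e$ and $e'\prec e$. By the choice of the schedule, any member or bystander that outranks a member is filled to capacity. Let $a_\pi$ be the member outranked by all other members, and let $\lambda$ be its price. Since bystanders have load zero, we obtain the following.
\begin{itemize}
\item[(i)] Every member other than $a_\pi$ is filled to capacity. Its price is at least $\lambda$ if it precedes $a_\pi$, and greater than $\lambda$ if it follows $a_\pi$.
\item[(ii)] A bystander of positive capacity has price less than $\lambda$ if it precedes $a_\pi$, and at most $\lambda$ if it follows $a_\pi$.
\end{itemize}

\medskip\noindent\emph{Step 3: two scans recover the block.}
Suppose $\pi>g+1$, and run the forward scan from the junction at $z_g$ with threshold $\lambda$. By Step~1, the users served by $a_{g+1}$ form the interval from $\max(z_g,l_{a_{g+1}})$ to $z_{g+1}$. By~(i), the initial state is therefore $(a_{g+1},z_{g+1})$.

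Suppose the scan leaves the slot of $a_i$ in the state $(a_i,z_i)$, where $g<i<\pi$. The offers it finds before the slot of $a_{i+1}$ are bystanders, and by~(ii) they do not change the state. It then finds $a_{i+1}$ and records $(a_i,z_i,a_{i+1})$. If $i+1<\pi$, the users at both ends of the cell of $a_{i+1}$ are served, and hence so is the whole cell. By~(i), $\nu_{a_{i+1}}=z_{i+1}-z_i>0$ and $q_{a_{i+1}}\ge\lambda$. The state becomes $(a_{i+1},z_{i+1})$. By induction, the junctions at $z_{g+1},\dots,z_{\pi-1}$ are recorded.

Suppose now $\pi<h$. By~(i), $P$ contains a price greater than $\lambda$; let $\lambda'$ be the least one. The members after $a_\pi$ have price at least $\lambda'$, and the bystanders of positive capacity after $a_\pi$ have price less than $\lambda'$. By the mirror argument, the backward scan from the junction at $z_h$ with threshold $\lambda'$ records the junctions at $z_{h-1},\dots,z_\pi$. Every junction of the block is thus a candidate. \qed

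\subsection{Proof of Theorem~\ref{thm:convex}, Pessimistic Case}

Here a profile is feasible when $\mu(I_j(p))\le\nu_j$ for all $j$, and each served user pays the lowest price among their cheapest offers.

Given a profile, take a minimal family $a_1\prec\dots\prec a_k$ of its offers that contains a cheapest offer for every user. Reset the other prices to $\max P$. Minimum costs do not change and sets of cheapest offers can only shrink. So feasibility is preserved and the revenue does not decrease.

Add the dummies, and write $\alpha_i,\beta_i$ for $\alpha_{a_ia_{i+1}},\beta_{a_ia_{i+1}}$. By minimality, some class strictly prefers $a_i$ to both its neighbors. Therefore
\begin{equation}\label{eq:p1}
\beta_{i-1}<\alpha_i\qquad(1\le i\le k).
\end{equation}
Under~\eqref{eq:p1}, chaining comparisons of neighbors shows that $a_i$ is cheapest among the listed offers exactly on $(\alpha_{i-1},\beta_i)$. The cuts $\alpha_i$ thus give a proper schedule, and Lemma~\ref{lem:local} yields
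\begin{equation}\label{eq:p2}
\alpha_i\in W_{a_ia_{i+1}}\qquad(0\le i\le k).
\end{equation}
It suffices to optimize over sequences satisfying~\eqref{eq:p1} and~\eqref{eq:p2}.

Take any such sequence. By Lemma~\ref{lem:local}, every user has a listed cheapest offer. So $a_i$ is cheapest in the whole profile exactly on $(\alpha_{i-1},\beta_i)$. Let $e$ be a default offer between $a_i$ and $a_{i+1}$. By~\eqref{eq:p2}, whenever $e$ is cheapest, so is $a_i$ or $a_{i+1}$. Hence $e$ is cheapest exactly on
\[
(\alpha_{i-1},\beta_{i+1})\cap(\alpha_{a_ie},\beta_{ea_{i+1}}),\qquad\text{where }\alpha_{-1}=0,\ \beta_{k+1}=m .
\]
Each capacity constraint therefore involves at most four consecutive listed offers.

The unlisted offers have the highest price and do not affect the smallest revenue. That revenue is the one of the schedule that cuts at $\beta_i$ if $q_{a_i}\le q_{a_{i+1}}$, and at $\alpha_i$ otherwise, for $1\le i<k$. It is a sum of terms involving three consecutive offers. Dynamic programming over triples of consecutive offers now solves the problem, with $O(n^4|P|^4)$ transitions checked in time $O(n)$ each. \qed

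\section{Hardness when $d$ Is Not Convex}

\subsection{Description of the Reduction and Proofs of Theorems~\ref{thm:hard} and~\ref{thm:noties}}

An instance of \textsc{Subset Sum} consists of positive integers $w_1,\dots,w_N$ and $K$. Deciding whether some $X\subseteq[N]$ satisfies $w(X):=\sum_{i\in X}w_i=K$ is NP-complete~\cite{Karp}.

Both constructions use a rational base price $q_0$ and rational surcharges $0<\gamma_i<\gamma_i'$. The set $P$ consists of $q_0$ and the prices $q_0+\gamma_i$ and $q_0+\gamma'_i$. Let
\[
b_i=\frac{(1+\gamma_i)\,w_i}{\gamma_i'-\gamma_i},\qquad \Omega=1+K+\sum_{i=1}^N(b_i+w_i).
\]
For each $i\in[N]$ there are three groups of users $A_i,B_i,C_i$, of volumes $w_i,b_i,\Omega$ respectively. There is also a \emph{satellite} slot $S_i$ of capacity $b_i+w_i$. The remaining slots are \emph{hubs}, of total capacity $N\Omega+K$. Since $\Omega$ exceeds the total capacity of the satellites, a feasible response serving all users sends part of every $C_i$ to a hub.

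A \emph{solution} is a profile with a response. It \emph{encodes} $X\subseteq[N]$ if:
\begin{itemize}
\item for $i\in X$, the slot $S_i$ has price $q_0+\gamma_i'$ and serves exactly $B_i$;
\item for $i\notin X$, the slot $S_i$ has price $q_0+\gamma_i$ and serves exactly $A_i$ and $B_i$;
\item all other users are served by hubs at price $q_0$.
\end{itemize}
The hubs then have total load $N\Omega+w(X)$, so feasibility implies $w(X)\le K$. Since $\gamma_i'b_i-\gamma_i(b_i+w_i)=w_i$, the revenue is $R_0+w(X)$, where $R_0=q_0m+\sum_i\gamma_i(b_i+w_i)$.

Call an instance of this form \emph{faithful} if it has two properties. First, every $X$ with $w(X)\le K$ is encoded by a feasible solution. Second, every feasible solution can be replaced, with no loss of revenue, by a feasible solution that encodes a set.

\begin{lemma}\label{lem:chain}
For $d$ as in Theorem~\ref{thm:hard}, a faithful instance with the properties stated there can be built in polynomial time. Its times are rational if $d$ is piecewise linear with rational pieces.
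\end{lemma}

\begin{lemma}\label{lem:star}
For $d$ as in Theorem~\ref{thm:noties} and $N$ larger than a constant depending on $d$, a rational faithful instance with the properties stated there can be built in polynomial time.
\end{lemma}

The optimistic value of a faithful instance is $R_0+\max\{w(X)\colon w(X)\le K\}$. It equals $R_0+K$ exactly for the positive instances of \textsc{Subset Sum}. In Lemma~\ref{lem:star}, a profile with a feasible response has no other response, so the pessimistic value is the same. This proves Theorems~\ref{thm:hard} and~\ref{thm:noties}.

The non-convex case of Corollary~\ref{cor} follows from Lemma~\ref{lem:chain}. In the convex case, the numbers $\alpha_{ab},\beta_{ab},l_a,r_a$ are rational and computable in polynomial time. Every candidate cut is one of them plus or minus a sum of at most $n$ capacities. The algorithm therefore also has polynomial bit complexity. \qed

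\subsection{Proofs of the Lemmas}

For $\tau>0$, let $\theta_\tau(s)=d(s)-d(s-\tau)$. A user at $s$ strictly prefers a slot at time $\tau$ to a slot at time $0$ exactly when its surcharge is less than $\theta_\tau(s)$. For convex $d$, the function $\theta_\tau$ is nondecreasing. Both proofs use a place where it decreases.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We repeat one violation of convexity periodically, and use ties to pool the capacities of the hubs.

If $d$ were convex on both half-lines, unimodality would make $d(s)=d(\min(s,0))+d(\max(s,0))-d(0)$ convex. Reversing time if necessary, assume that $d$ is not convex on $\R_+$. By continuity it is not midpoint convex there. So there are rationals $y\ge\tau>0$ such that $\theta=\theta_\tau$ satisfies $\theta(y)>\theta(y+\tau)\ge0$.

Choose a rational $g\in(y,y+\tau)$ with $0<\theta(g)<\theta(y)$. Then choose rationals $\gamma,\gamma'$, and finally a rational $x\in(y,g)$, such that
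\begin{equation}\label{eq:order}
0<\gamma'-\gamma<\theta(g)<\gamma<\theta(x)<\gamma'<\theta(y).
\end{equation}
We have $d(g)>d(g-\tau)\ge d(0)$. As $d$ is balanced, there is $g'>0$ with $d(-g')=d(g)$. It can be taken rational if $d$ has rational linear pieces. Let $T=g+g'$. Fix a rational $q_0<-d(g)-\gamma'$, and set $\gamma_i=\gamma$ and $\gamma_i'=\gamma'$ for all $i$.

Place a hub $H_i$ at time $iT$ for $i\in[N+1]$. Its capacity is $\Omega$ for $i\le N$ and $K$ for $i=N+1$. For $i\in[N]$, place $S_i$ at $iT+\tau$, and let $B_i,A_i,C_i$ be atoms at $iT+y$, $iT+x$, $iT+g$ respectively. Before prices are added, the users of these three groups face the following costs.
\begin{itemize}
\item[(a)] The cost of $H_i$ is at most $d(g)$. Hence they are served under every profile.
\item[(b)] The cost of each slot other than $H_i$ and $S_i$ is at least $d(g)$. Indeed, the argument of $d$ is at least $T+y-\tau>g$ or at most $g-T=-g'$.
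\item[(c)] For $C_i$, both $H_i$ and $H_{i+1}$ cost exactly $d(g)$.
\end{itemize}

Consider a feasible solution. If a hub $H$ serves part of $C_i$, then (b) and (c) give $d(g)+p_H\le d(g-\tau)+p_{S_i}$. Thus $p_{S_i}-p_H\ge\theta(g)>\gamma'-\gamma$, which forces $p_H=q_0<p_{S_i}$. Every $C_i$ is partly served by a hub, so all satellites have prices above $q_0$. Moreover, total capacity exceeds total volume by exactly $K$. Each of $H_1,\dots,H_N$ thus has load at least $\Omega-K>\sum_i(b_i+w_i)$. It must serve part of some $C_i$, and so it has price $q_0$.

Now take a user at $iT+s$ with $s\in\{y,x,g\}$. By (a) and (b), no slot other than $S_i$ is better than $H_i$, and such a slot is strictly worse if its price exceeds $q_0$. The user therefore goes to $S_i$ if $p_{S_i}-q_0<\theta(s)$, and to a hub of price $q_0$ if $p_{S_i}-q_0>\theta(s)$. By~\eqref{eq:order}, the solution encodes a set.

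Conversely, let $w(X)\le K$. Price all hubs at $q_0$ and the satellites according to $X$. Send $A_i$ to $H_i$ for $i\in X$. For each $i\in[N]$, send a volume $w(X\cap[i])$ of $C_i$ to $H_{i+1}$ and the rest to $H_i$. The other users go to their satellites. By (a)--(c) and~\eqref{eq:order}, this is a response. The first $N$ hubs have load $\Omega$ and the last has load $w(X)$, so it is feasible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Here there is a single hub, and each satellite competes with it on a short private interval.

Reversing time if necessary, let $d(s)+\kappa s^2/2$ be concave on $[y_0,y_0+3\rho]$, with $\kappa,y_0,\rho$ positive rationals. Being nondecreasing and strictly concave, $d$ is strictly increasing there. Put $Y=[y_0+\rho,y_0+2\rho]$ and $c_0=d(y_0+\rho)-d(y_0)>0$.

\medskip\noindent\emph{Step 1: a peak at any prescribed point.}
We claim that for every $y\in Y$ there is $\tau\in[\rho,y]$ with
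\begin{equation}\label{eq:peak}
\theta_\tau(y)\ge c_0,\qquad \theta_\tau(s)\le\theta_\tau(y)-\tfrac\kappa2(s-y)^2\quad\forall s\in Y.
\end{equation}
By strong concavity, there is a slope $\sigma$ such that
\begin{equation}\label{eq:super}
d(s)\le d(y)+\sigma(s-y)-\tfrac\kappa2(s-y)^2\quad\forall s\in[y_0,y_0+3\rho].
\end{equation}
Taking $s>y$ shows that $\sigma>0$. The function $d(s)-\sigma s$ is decreasing on $\R_-$. It is nondecreasing on $[y_0,y]$, because it is concave there with its maximum at $y$. Its minimum over $(-\infty,y]$ is thus attained at some $\xi\in[0,y_0]$. Let $\tau=y-\xi$. For $s\in Y$ we have $s-\tau\le y_0+\rho\le y$, and so $d(s-\tau)\ge d(\xi)+\sigma(s-y)$. Subtracting this from~\eqref{eq:super} gives the second part of~\eqref{eq:peak}. The first part holds since $\theta_\tau(y)=d(y)-d(\xi)\ge c_0$.

\medskip\noindent\emph{Step 2: placing the groups.}
Divide $Y$ into closed intervals $Y_1,\dots,Y_N$ of equal length. Let $\eps=\kappa\rho^2/(24N^2)$, with $N$ large enough that $c_0\ge5\eps$. For each $i$ we compute a rational $\tau_i>0$, an integer $k_i\ge3$, and nondegenerate rational intervals $A_i,B_i,C_i\subseteq Y_i$ such that
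\begin{equation}\label{eq:levels}
\frac{\theta_{\tau_i}(s)}{\eps}-k_i\ \in\
\begin{cases}
(0,1)&\text{for }s\in B_i,\\
(-1,0)&\text{for }s\in A_i,\\
(-2,-1)&\text{for }s\in C_i,\\
(-\infty,-1)&\text{for }s\in Y_h,\ h\ne i.
\end{cases}
\end{equation}
Apply Step~1 to the midpoint $y$ of $Y_i$, and let $k=\lfloor\theta_\tau(y)/\eps-\frac12\rfloor\ge3$. By~\eqref{eq:peak}, $\theta_\tau\le\theta_\tau(y)-3\eps$ at the endpoints of $Y_i$ and on the other intervals $Y_h$. So $\theta_\tau/\eps-k$ is below $-\frac32$ there. It is at least $\frac12$ at $y$, and hence takes the values $\frac12,-\frac12,-\frac32$ in $Y_i$. Thus~\eqref{eq:levels} holds with margin $\frac12$ for a real $\tau$ and three single points.

By H\"older continuity, there is a rational mesh $\eta=N^{-O(1)}$ dividing $\rho/N$ such that $\theta_\tau(s)/\eps$ changes by less than $\frac1{20}$ when $\tau\in[\rho,y_0+2\rho]$ and $s\in Y$ each move by at most $\eta$. Take grids of this mesh starting at the left ends of these two intervals. Try all grid values of $\tau$ and all $O(N^2)$ relevant integers $k\ge3$, evaluating $\theta_\tau/\eps$ within $\frac1{20}$ at the grid points of $Y$. Accept a pair if the computed values satisfy~\eqref{eq:levels} with margin $\frac14$, at three grid points of $Y_i$ and at all grid points of the other $Y_h$. The rounded real solution is accepted. For any accepted pair, grid cells of $Y_i$ adjacent to the three points satisfy~\eqref{eq:levels}. The search takes polynomial time.

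\medskip\noindent\emph{Step 3: the instance.}
Place one hub $H$ at time $0$ and $S_i$ at time $\tau_i$. These times are distinct, because $\theta_{\tau_i}$ is larger on $B_i$ than on $B_h$ while $\theta_{\tau_h}$ has the opposite property. Spread each group uniformly over its interval. Set $\gamma_i=(k_i-1)\eps$ and $\gamma_i'=k_i\eps$. Choose $q_0$ so that $\max P+d(y_0+2\rho)<0$; every user is then always served.

Consider a feasible solution. The hub serves part of $C_i$, so $p_{S_i}-p_H>(k_i-2)\eps$. Price differences are multiples of $\eps$, whence $p_{S_i}-p_H\ge\gamma_i$. For an index $i$ with the largest $k_i$, this gives $p_H\le q_0+\eps$. All prices other than $q_0$ are at least $q_0+2\eps$. Therefore $p_H=q_0$ and $p_{S_i}\ge q_0+\gamma_i$ for every $i$.

Under any profile with these two properties, \eqref{eq:levels} shows that the users outside $A_i\cup B_i$ strictly prefer $H$ to $S_i$. The slot $S_i$ attracts $A_i$ and $B_i$ at price $q_0+\gamma_i$, only $B_i$ at price $q_0+\gamma_i'$, and nobody at a higher price. All these preferences are strict, so every user has a unique best slot. If $S_i$ attracts nobody, lowering its price to $q_0+\gamma_i'$ preserves feasibility and increases the revenue. We thus reach a feasible solution that encodes a set. The same description shows that each $X$ with $w(X)\le K$ is encoded by a feasible solution.
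\end{proof}

\section{Discretization when $P$ Is $\R$}

This section proves Theorem~\ref{thm:grid}, starting with the example.

\subsection{Lower Bound}

Let $d(s)=\frac M2s^2-p^{\max}$, and let $\mu$ have density $\bar\mu$ on $[t_1-1,t_n+1]$. These data also satisfy the assumptions of~\cite[Theorem~1.2]{BM}. Let $\delta=p^{\max}/k$, with the integer $k$ so large that $\sqrt{2\delta/M}$ is less than $1$ and less than half of every gap between slots. Put $\delta'=(1-1/k)\delta$ and give every slot the capacity $\nu=2\bar\mu\sqrt{2\delta'/M}$.

Suppose a profile in $(\delta\Z)^n$ has a price below $p^{\max}$. Its lowest price is then at most $p^{\max}-\delta$. A slot with this price attracts all users within distance $\sqrt{2\delta/M}$, and their volume exceeds $\nu$. Hence every feasible grid profile has zero loads, and $\Opt(\delta\Z)=0$.

The common real price $p^{\max}-\delta'$ fills every slot exactly. So
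\[
\Opt(\R)\ge 2n\,(p^{\max}-\delta')\,\bar\mu\sqrt{2\delta'/M},
\]
which is asymptotic to the right-hand side of~\eqref{eq:grid} as $k\to\infty$.

\subsection{Upper Bound and Proof of Theorem~\ref{thm:grid}}

Write $I_j(p)=J_j(p)\cap\mathcal L_j(p_j)$, where $J_j(p)$ is the set of times for which slot $j$ is cheapest and $\mathcal L_j(q)=\{s\colon d(s-t_j)+q\le0\}$. Suppose $p_k\le p_k'\le p_k+\delta$ for all $k$. Lemmas~4.3 and~4.4 of~\cite{BM}, which do not involve $\mu$, bound the Lebesgue measures as follows:
\[
|J_j(p)\setminus J_j(p')|\le L\delta,\qquad |\mathcal L_j(p_j)\setminus\mathcal L_j(p_j')|\le2\sqrt{2\delta/M}.
\]
Such an increase of prices thus lowers each load by at most $\omega=\bar\mu(2\sqrt{2\delta/M}+L\delta)$.

Let $p\in\R^n$ be feasible, with loads $x_j$. Round all prices up to $\delta\Z$. Then, as long as some slot $j$ has load greater than $x_j$, raise its price by $\delta$. The process stops, because a slot with positive load has price below $p^{\max}$.

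Throughout the process, each slot $j$ has load at least $x_j-\omega$. This holds after the initial rounding. Raising the price of another slot cannot decrease the load of $j$, and the price of $j$ is raised only when its load exceeds $x_j$.

The final profile $\tilde p\ge p$ therefore has loads $\tilde x_j\in[x_j-\omega,x_j]$, and in particular it is feasible. If $x_j>\tilde x_j$, then $x_j>0$ and so $p_j\le p^{\max}$. Consequently
\[
\sum_j\tilde p_j\tilde x_j\ \ge\ \sum_jp_jx_j-\sum_jp_j(x_j-\tilde x_j)\ \ge\ \sum_jp_jx_j-n\,p^{\max}\omega .
\]
Taking the supremum over $p$ proves~\eqref{eq:grid}. \qed

\begin{remark}
The capacities in the example have to depend on $\delta$. Fix an instance with an optimal profile $p$. Slots with $x_j=0$ lose nothing. For small $\delta$, every other slot keeps a load of at least $x_j/2$, so its price stays in a fixed compact subinterval of $(-\infty,p^{\max})$. The concave function $q\mapsto|\mathcal L_j(q)|$ is Lipschitz on that subinterval. The same proof then gives a loss $O(\delta)$, with a constant that depends on the instance.
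\end{remark}

\section{Conclusion}

Strict convexity and the absence of atoms are not needed to price time slots in polynomial time from a finite list. Among balanced unimodal costs, convexity itself is needed for the optimistic problem unless $\mathrm P=\mathrm{NP}$. For strongly convex costs and bounded densities, the worst-case loss on a price grid of step $\delta$ has order $\sqrt\delta$. Adding the right-hand side of~\eqref{eq:grid} to $\Opt(\delta\Z)$ gives an upper bound on $\Opt(\R)$ without solving a second problem.

Our hardness result for the pessimistic problem needs an interval of strong concavity, and so leaves non-convex piecewise linear costs open. We also do not know which fixed costs, if any, make the problem strongly NP-hard, or whether two prices suffice in Theorem~\ref{thm:hard}.

\begin{thebibliography}{99}

\bibitem{BM} Bilenne, O., Meunier, F.: An exact method for a problem of time slot pricing. arXiv:2511.21518 (2025)

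\bibitem{CGV} Chen, N., Ghosh, A., Vassilvitskii, S.: Optimal envy-free pricing with metric substitutability. SIAM J. Comput. \textbf{40}(3), 623--645 (2011)

\bibitem{FK} Florian, M., Klein, M.: Deterministic production planning with concave costs and capacity constraints. Management Sci. \textbf{18}(1), 12--20 (1971)

\bibitem{FLR} Florian, M., Lenstra, J.K., Rinnooy Kan, A.H.G.: Deterministic production planning: algorithms and complexity. Management Sci. \textbf{26}(7), 669--679 (1980)

\bibitem{Gun} G\"unl\"uk, O.: A pricing problem under Monge property. Discrete Optim. \textbf{5}(2), 328--336 (2008)

\bibitem{G+} Guruswami, V., Hartline, J.D., Karlin, A.R., Kempe, D., Kenyon, C., McSherry, F.: On profit-maximizing envy-free pricing. In: Proc. SODA, pp. 1164--1173 (2005)

\bibitem{Karp} Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85--103. Plenum (1972)

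\bibitem{KC} Kelso, A.S., Crawford, V.P.: Job matching, coalition formation, and gross substitutes. Econometrica \textbf{50}(6), 1483--1504 (1982)

\bibitem{LGG} van Lent, F., Golak, J., Grigoriev, A.: Envy-free pricing under monotone decay valuations. arXiv:2612.24435 (2026)

\bibitem{MT} M\'erigot, Q., Thibert, B.: Optimal transport: discretization and algorithms. In: Handbook of Numerical Analysis, vol.~22, pp. 133--212. Elsevier (2021)

\bibitem{MKT} Mirchandani, P., Kohli, R., Tamir, A.: Capacitated location problems on a line. Transportation Sci. \textbf{30}(1), 75--80 (1996)

\bibitem{PW} Paul, A., Williamson, D.P.: Easy capacitated facility location problems, with connections to lot-sizing. arXiv:2001.02727 (2020)

\end{thebibliography}
\end{document}
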